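# The Price of Double Deviations in Data Market Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A data market must discourage a buyer from misreporting their type, from disobeying the recommended action, and from doing both at once. When beliefs are fixed, the first two requirements imply the third, and Ravindranath, Jiang and Parkes (2023) use this to simplify the training and analysis of learned markets. We determine how far this simplification extends to private beliefs, under matching payoffs and nonnegative payments. The *price of double deviations* is the optimal revenue under separate truthfulness and obedience constraints, divided by the optimal revenue under full incentive compatibility. For one buyer with a known value and $m$ states, its worst case is $\Theta(\sqrt{\log m})$. If the value is private and may be correlated with the belief, the worst case is $\Theta(\log m)$, and the upper bound comes from a transformation that does not use the type distribution. For two competing buyers with unit values, two states and Bayesian constraints, there is a threshold in the externality $\alpha$: the price is at most 14 when $\alpha\le1$, and it is unbounded for every $\alpha>1$.

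## 1 Introduction

A seller of information cannot control how it is used. A lender who buys a report designed for another kind of lender can act on the useful parts and ignore the rest. In the model of Bergemann et al. (2018), this is a *double deviation*: the buyer misreports, and then departs from the recommendation.

Bonatti et al. (2022, Proposition 3.5) show that double deviations add no constraints when beliefs are fixed and independent private values enter linearly. Ravindranath et al. (2023) rely on this twice. For fixed beliefs, they train Bayesian mechanisms with separate penalties for truthfulness and obedience. They also prove an *ex post* version on the way to their optimal mechanism. For private beliefs, their framework instead maximizes jointly over reports and actions.

We ask how much revenue these joint constraints can cost. Equivalently, how badly can a designer who checks truthfulness and obedience separately overestimate the attainable revenue?

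### 1.1 Contributions

Write $\mathrm{SEP}$ for the optimal revenue under the separate constraints and $\mathrm{OPT}$ for the optimal revenue under full incentive compatibility. All results assume matching payoffs, individual rationality and nonnegative payments.

| Setting (beliefs are private) | Worst-case $\mathrm{SEP}/\mathrm{OPT}$ |
|---|---|
| One buyer, $m$ states, known value | between $\frac14\sqrt{\log_2 m}$ and $9\sqrt{\log_2 m}+20$ |
| One buyer, $m$ states, any joint distribution of value and belief | between $\frac14\log_2 m$ and $30\lceil\log_2 m\rceil+35$ |
| Two buyers, two states, unit values, independent beliefs, Bayesian constraints | at most 14 if $\alpha\le1$; unbounded if $\alpha>1$ |

The lower bounds show that the decomposition does not extend to private beliefs in general, even up to a constant factor. The single-buyer upper bounds hold for any number of types and any range of values.

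Our main technique is to use free information to screen the buyer. We give away experiments that are jammed in every state but one, so that a buyer loses accuracy by choosing an experiment built around the wrong default action. Combined with a logarithmic scoring rule that pays in accuracy, this makes double deviations unprofitable in a scaled-down copy of any truthful, individually rational mechanism.

### 1.2 Related work

The closest results are the decompositions cited above. We know of no earlier bound on $\mathrm{SEP}/\mathrm{OPT}$ for private beliefs that depends only on the number of states, for any $m\ge3$.

Comparison with full surplus gives a bound equal to the number of types (Li et al., 2025, Proposition 1). Comparison with a posted price for full information cannot remove the dependence on the distribution, because posted pricing loses an unbounded factor with three states (Bergemann et al., 2022). Kuwahara et al. (2026) characterize, under regularity assumptions, when posted pricing is optimal with private beliefs and payoffs. Cai and Velegkas (2021) compute optimal menus and repair approximately incentive compatible ones. Their repair needs double deviations to be nearly unprofitable already. Eső and Szentes (2007) study the sale of advice when actions are contractible, in a different model.

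Our lower bounds use equal-revenue distributions, as do Hart and Nisan (2019) and Bergemann et al. (2022). Mixing in a mechanism with strict incentives is a known device (Nissim et al., 2012), and the logarithmic scoring rule is due to Good (1952). The additional difficulty here is that the mechanism mixed in is itself exposed to double deviations.

## 2 Preliminaries

There are $m\ge2$ states, forming a set $\Omega$ that is also the set of actions. A buyer of type $\rho=(v,\theta)$ has belief $\theta\in\triangle(\Omega)$ and receives $v>0$ for matching the state. The *default action* $d(\theta)$ is the first state that maximizes $\theta_\omega$. Let $w(\theta)=1-\theta_{d(\theta)}$. We write $w$ when the belief is clear. Multiple buyers are introduced in Section 4.

An experiment is a stochastic matrix $\pi$, where $\pi_{\omega,s}$ is the probability of signal $s$ in state $\omega$. Define

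$$A_\theta(\pi)=\sum_s\max_\omega\theta_\omega\pi_{\omega,s},\qquad O_\theta(\pi)=\sum_\omega\theta_\omega\pi_{\omega,\omega}.$$

The first is the buyer's accuracy when responding optimally, and it lies in $[1-w,1]$. The second, defined when signals are actions, is the accuracy when obeying.

A *mixture* of experiments draws one of them independently of the state, announces which, and sends its signal. The function $A_\theta$ is linear under mixtures.

### 2.1 The Mechanism Design Problem

An instance is a set of types with a distribution on it. A mechanism measurably assigns to each type a recommendation experiment $\pi(\rho)$ and a payment $t(\rho)\ge0$. Let $U(\rho)=vO_\theta(\pi(\rho))-t(\rho)$.

**Incentive compatibility.** With $\rho$ and $\rho'$ ranging over all types, the mechanism is

- *obedient* if $O_\theta(\pi(\rho))=A_\theta(\pi(\rho))$;
- *truthful* if $U(\rho)\ge vO_\theta(\pi(\rho'))-t(\rho')$;
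- *incentive compatible* (IC) if $U(\rho)\ge vA_\theta(\pi(\rho'))-t(\rho')$.

**Individual rationality.** The mechanism is IR if $U(\rho)\ge v(1-w)$ for all $\rho$.

$\mathrm{SEP}$ is the supremum of expected revenue over truthful, obedient, IR mechanisms. $\mathrm{OPT}$ is the supremum over IC and IR mechanisms.

To construct an IC mechanism, it suffices to give a menu of priced experiments and assign each type a favorite option. Replacing each signal by the assigned type's best action preserves that type's utility and cannot help any other type (Bergemann et al., 2018).

With one buyer and two states, $\mathrm{SEP}=\mathrm{OPT}$. Obedience forces $\pi_{1,1}+\pi_{2,2}\ge1$, so ignoring or reversing a recommendation never beats opting out. Three states already produce a gap.

**Example 1.** Let $v=1$, with beliefs $(\frac12,0,\frac12)$, $(0,\frac12,\frac12)$ and $(\frac78,\frac18,0)$ occurring with probabilities $\frac18,\frac18,\frac34$. Recommend correctly in the two states that the reported type considers possible, and incorrectly in the third. Charging $w$ is truthful, obedient and IR, and earns $7/32$.

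In any IC and IR mechanism, let $\Delta_{ij}$ be the total variation distance between rows $i$ and $j$ of the third type's experiment. That type pays $t_3\le\Delta_{12}/8$. Type $i\in\{1,2\}$ can reach accuracy $(1+\Delta_{i3})/2$ with this experiment, so pays at most $(1-\Delta_{i3})/2+t_3$. Since $\Delta_{13}+\Delta_{23}\ge\Delta_{12}$, revenue is at most $1/8+\Delta_{12}/16\le6/32$.

## 3 Double Deviations in the Single-Buyer Setting

We give the upper bounds first and then the matching lower bounds. Proofs are in Appendix A.

### 3.1 Buyers with a Known Value

For a state $k$ and a nonempty set $S\subseteq\Omega\setminus\{k\}$, define the *jammed experiment* $J^{k,S}$. In state $k$ it sends $k$. In any other state $\omega$ it does the following:

- with probability $1/2$, it sends $k$;
- with probability $1/4$, it sends a uniformly random element of $S$;
- with probability $1/4$, it sends $\omega$ if $\omega\in S$, and $k$ otherwise.

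A buyer with default $k$ receives no false alarms in their most likely state. Every other buyer does. The false alarms are spread thinly when $S$ is large, so we use sets of several sizes.

Fix an integer $r\ge2$. Let $K=1+\lceil\log_r m\rceil$ and $s_j=\min\{r^j,m-1\}$ for $0\le j<K$. For an ordering $\sigma$ of $\Omega\setminus\{k\}$, let $G^{k,\sigma}$ be the uniform mixture of the $K$ experiments $J^{k,S_j}$, where $S_j$ consists of the first $s_j$ states of $\sigma$.

**Lemma 2.** *Let $a=d(\theta)$ and suppose $\theta_k\le\theta_a/2$. Then*
$$\max_\sigma A_\theta(G^{a,\sigma})-\max_\sigma A_\theta(G^{k,\sigma})\ge\frac{\min\{w,\theta_a/r\}}{4K}.$$

Buyers with $w\le1/(r+1)$ can therefore be sorted by default action at the cost of a factor $O(K)$. A posted price handles the others at the cost of a factor $O(\log r)$. Balancing the two gives our first theorem.

**Theorem 3.** *For one buyer with a known value and any distribution of beliefs,*
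$$\mathrm{SEP}\le\big(9\sqrt{\log_2m}+20\big)\,\mathrm{OPT}.$$

### 3.2 Buyers with Private Values and Beliefs

When $v$ is known, errors in the default state can be replaced by a payment. When $v$ is private, this replacement can change incentives. We therefore keep the errors, and let the buyer choose a distribution $\mu\in\triangle(\Omega\setminus\{k\})$ that says where they are sent.

Let
$$h(u)=\frac12+\frac{\ln(1+mu)}{2\ln(1+m)}.$$
The *scoring experiment* $H^{k,\mu}$ sends $k$ in state $k$. In state $b\ne k$, it sends $b$ with probability $h(\mu_b)$, and $k$ otherwise.

For $x\in[0,1]^\Omega$, put $e_\omega=(1-x_\omega)/5$. The experiment $P^{k,\mu,x}$ sends the true state $\omega$ with probability $1-e_\omega$. Otherwise it sends $k$ if $\omega\neq k$, and a sample from $\mu$ if $\omega=k$. Its accuracy under obedience is $1-(1-\theta\cdot x)/5$.

Take $r=2$, so that $K=1+\lceil\log_2m\rceil$, and define
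$$\Phi_\theta(k,\sigma,\mu)=4K\,A_\theta(G^{k,\sigma})+2K\,A_\theta(H^{k,\mu}),\qquad \Phi^*_\theta=\max_{k,\sigma,\mu}\Phi_\theta(k,\sigma,\mu).$$
The next lemma limits the gain from disobeying $P$ by the loss incurred in $G$ and $H$.

**Lemma 4.** *For all $\theta,k,\sigma,\mu$ and $x$,*
$$\Phi_\theta(k,\sigma,\mu)+A_\theta(P^{k,\mu,x})\le\Phi^*_\theta+1-\tfrac15\min\{1-\theta\cdot x,\;w\}.$$

**Theorem 5.** *For every truthful and IR single-buyer mechanism with payments $t\ge0$, there is an IC and IR mechanism in which each type $\rho$ pays exactly*
$$\frac{t(\rho)}{30\lceil\log_2m\rceil+35}.$$
*Hence $\mathrm{SEP}\le(30\lceil\log_2m\rceil+35)\,\mathrm{OPT}$ for every joint distribution of $(v,\theta)$.*

The new experiment for type $\rho$ depends only on $\theta$ and the diagonal of $\pi(\rho)$.

### 3.3 Lower Bounds

**Theorem 6.** *For every $m\ge2$, there are single-buyer instances with finitely many types in which*

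1. *$v=1$ and $\mathrm{SEP}/\mathrm{OPT}\ge\frac14\sqrt{\log_2m}$;*
2. *$v$ depends on $\theta$ and $\mathrm{SEP}/\mathrm{OPT}\ge\frac14\log_2m$.*

Both instances place the types on a tree of nested sets of states. Types with larger sets value information less. Obeying a parent's experiment is unattractive, but a buyer can purchase it and follow only the recommendations that lie in their own set.

## 4 Double Deviations in the Multi-Buyer Setting

We use the two-buyer model with uncertain priors of Ravindranath et al. (2023), allowing general belief distributions. The states are $0$ and $1$. Buyer $i$ assigns probability $p_i$ to state 1, and $p_1,p_2$ are independent. For $\alpha\ge0$ and $j\ne i$, buyer $i$'s utility is
$$\mathbf 1\{a_i=\omega\}-\alpha\mathbf 1\{a_j=\omega\}-t_i.$$

Experiments and nonnegative payments may depend on both reports. Each constraint of Section 2 is now imposed in expectation over the rival's type, with the rival truthful and obedient and the state drawn from the buyer's own belief. If a buyer opts out, the rival is told the state, so the outside option is $\max\{p_i,1-p_i\}-\alpha$. The quantities $\mathrm{SEP}$ and $\mathrm{OPT}$ refer to total revenue.

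**Theorem 7.** *In this two-buyer Bayesian setting:*

1. *If $\alpha\le1$, then $\mathrm{SEP}\le14\,\mathrm{OPT}$ for all belief distributions.*
2. *If $\alpha>1$, then for each $L\ge1$ there is an instance with i.i.d. beliefs taking $L$ values in which*
$$\frac{\mathrm{SEP}}{\mathrm{OPT}}\ge\frac{(\alpha-1)(L+1)}{6\alpha^2}.$$

When $\alpha>1$, both buyers gain from being misled together. A less confident buyer obeys noisier advice, so the separate constraints allow the seller to sell more of these joint errors to less confident types. Under full incentive compatibility, a confident buyer can claim to be unsure, benefit from the rival's errors, and ignore their own recommendation.

## 5 Conclusion

With one buyer, separate checks of truthfulness and obedience determine the optimal revenue up to a factor that depends only on the number of states. We have found the order of that factor for known values and for arbitrarily distributed values. With two strongly competing buyers and Bayesian constraints, no such factor exists.

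There are several limitations. The instance in Theorem 6(2) correlates values with beliefs. For a private value independent of the belief, as assumed by Ravindranath et al. (2023), our results place the worst case between $\Omega(\sqrt{\log m})$ and $O(\log m)$, and we have not closed this gap. Our bounds are multiplicative, the hard instances have small absolute revenue, and the constants are not optimized. We have also not treated *ex post* constraints with several buyers.

## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 2

Let $z_1\ge\dots\ge z_{m-1}$ be the probabilities of the states other than $a$. Fix a size $s$, and let $S^*$ contain the $s$ most likely of these states. Obeying $J^{a,S^*}$ gives accuracy
$$\theta_a+\tfrac14(1+1/s)\sum_{i\le s}z_i.\tag{1}$$

Now let $J=J^{k,S}$ for any $S$ of size $s$. Then
$$A_\theta(J)-\theta_a=\sum_{b\in S\cup\{k\}}\max_\omega\big(\theta_\omega J_{\omega,b}-\theta_aJ_{a,b}\big).$$
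Define the nondecreasing function $\psi(z)=\frac14\big((1+1/s)z-\theta_a/s\big)^+$. A signal $b\in S\setminus\{a\}$ contributes $\psi(\theta_b)$. If $a\in S$, signal $a$ contributes zero.

Signal $k$ has probability 1 in state $k$, probability $1/2$ in the states of $S$, and probability $3/4$ elsewhere. Since $\theta_k\le\theta_a/2$, its contribution is positive only if $a\in S$ and the maximizing state $\omega$ lies outside $S\cup\{k\}$. In that case it is
$$\frac{3\theta_\omega}4-\frac{\theta_a}2=\frac{\theta_\omega}4-\frac{\theta_a-\theta_\omega}2\le\frac{\theta_\omega}4-\frac{\theta_a-\theta_\omega}{4s}\le\psi(\theta_\omega).$$

In all cases, the total is bounded by a sum of $\psi(\theta_b)$ over at most $s$ distinct states $b\neq a$. Thus $A_\theta(J)\le\theta_a+\sum_{i\le s}\psi(z_i)$. This falls short of (1) by at least $\frac14\sum_{i\le s}\min\{z_i,\theta_a/s\}$.

Averaging over sizes, the difference in the lemma is at least $M/(4K)$, where
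$$M=\sum_{j=0}^{K-1}\sum_{i\le s_j}\min\{z_i,\theta_a/s_j\}.$$
Put $s_{-1}=0$, and note that $s_{K-1}=m-1$. If $z_i\le\theta_a/s_j$ whenever $s_{j-1}<i\le s_j$, then $M\ge\sum_iz_i=w$. Otherwise, take a pair $(i,j)$ for which this fails. The first $i$ terms of the $j$th inner sum give $M\ge i\theta_a/s_j\ge\theta_a/r$. ∎

### A.2 Proof of Theorem 3

Normalize $v=1$ and fix a truthful and IR mechanism $(\pi,t)$. Let $\lambda=\sqrt{\log_2m}$, $r=\lceil2^\lambda\rceil$ and $\eta=1/(r+1)$. Then $K\le\lambda+2$ and $\ln(r+1)\le\lambda+1$. Call a type *confident* if $w\le\eta$.

**Types that are not confident.** Selling full information at price $q$ shows that $q\Pr[w\ge q]\le\mathrm{OPT}$. Since IR gives $t\le w$,
$$\mathbb E[t\,\mathbf 1\{w>\eta\}]\le\eta\Pr[w>\eta]+\int_\eta^1\Pr[w>q]\,dq\le(\lambda+2)\,\mathrm{OPT}.\tag{2}$$

**Confident types.** Take a confident type $\theta'$. Let $k=d(\theta')$ and let $x$ be the diagonal of $\pi(\theta')$. Define $Q(\theta')$ to send $k$ in state $k$. In state $b\neq k$, it sends $b$ with probability $(1+x_b-x_k)/2$, and $k$ otherwise. Put
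$$\hat t(\theta')=\frac{t(\theta')+1-x_k}{2}\ge \frac{t(\theta')}{2}.$$
Every type $\theta$ with default $k$ optimally obeys $Q(\theta')$. For such a type, expanding gives
$$A_\theta(Q(\theta'))-\hat t(\theta')-\theta_k=\tfrac12\big(\theta\cdot x-t(\theta')-\theta_k\big).\tag{3}$$

Choose $\sigma$ to maximize $A_{\theta'}(G^{k,\sigma})$. Offer the mixture of $G^{k,\sigma}$ and $Q(\theta')$ in proportions $4K:1$, at price $\hat t(\theta')/(4K+1)$.

We check that each confident type $\theta$ weakly prefers its own option.

- Against an option with the same default, its own option is at least as good in the first component, by the choice of $\sigma$. It is also at least as good in the second component net of price, by (3) and truthfulness.
- For an option with another default $k$, let $a=d(\theta)$. Then $\theta_k\le w\le\theta_a/r\le\theta_a/2$. With utilities multiplied by $4K+1$, Lemma 2 gives a loss of at least $w$ in the first component. The gain in the second component net of price is at most $w$, because its own option yields at least $1-w$ there, by (3) and IR.
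- Both components yield at least $1-w$, the second net of price, so its own option is at least as good as opting out.

Add a free null experiment, take the closure of the menu, and assign favorite options to the other types. Their payments are nonnegative, so
$$\mathbb E[t\,\mathbf 1\{w\le\eta\}]\le(8K+2)\,\mathrm{OPT}\le(8\lambda+18)\,\mathrm{OPT}.$$
Adding (2) proves the theorem. ∎

### A.3 Proof of Lemma 4

The claim is immediate if $w=0$, so assume $w>0$. Write $a=d(\theta)$, $P=P^{k,\mu,x}$ and $\Phi=\Phi_\theta(k,\sigma,\mu)$.

**Case 1: $\theta_k>\theta_a/2$.** In this case, all sums are over $b\ne k$. Let
$$\Gamma=\sum_b(w\mu_b/4-\theta_b)^+.$$

We first show that $\Phi^*_\theta-\Phi\ge\Gamma$. Since $h\ge1/2$, obeying $H^{k,\nu}$ is optimal for every $\nu$, so $A_\theta(H^{k,\nu})=\theta_k+\sum_b\theta_bh(\nu_b)$.

Choose $\tau>0$ so that the numbers $\mu_b^*=(\theta_b/\tau-1/m)^+$ sum to one. Then $1\ge(1-\theta_k)/\tau-1$, and hence $\tau\ge w/2$. The concave function
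$$f_b(u)=\theta_b\ln(1+mu)-\tau u$$
is maximized over $u\ge0$ at $\mu_b^*$. Its derivative is at most $-\tau/2$ for $u\ge2\theta_b/\tau$. Therefore
$$f_b(\mu_b^*)-f_b(\mu_b)\ge(\tau\mu_b/2-\theta_b)^+\ge(w\mu_b/4-\theta_b)^+.$$
The linear terms of $f_b$ cancel when we sum over $b$. Replacing $\mu$ by $\mu^*$ thus raises $\Phi$ by at least $K\Gamma/\ln(1+m)\ge\Gamma$.

Next consider $P$. Obeying signal $k$ is optimal, because $\frac45\theta_k\ge\frac15\theta_a$. A signal $b\ne k$ is sent only in states $b$ and $k$. Thus
$$1-A_\theta(P)=\sum_b\theta_be_b+\sum_b\min\{\theta_b(1-e_b),\ \theta_ke_k\mu_b\}.$$
Let $y=\min\{\theta_ke_k,w/5\}$. Each minimum above is at least
$$\min\{\tfrac45\theta_b,\ y\mu_b\}\ge y\mu_b-\tfrac45(w\mu_b/4-\theta_b)^+.$$
It follows that
$$1-A_\theta(P)\ge\sum_b\theta_be_b+y-\Gamma\ge\tfrac15\min\{1-\theta\cdot x,\ w\}-\Gamma.$$
Together with $\Phi^*_\theta-\Phi\ge\Gamma$, this proves the lemma in Case 1.

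**Case 2: $\theta_k\le\theta_a/2$.** We first find $\mu'$ with $A_\theta(H^{a,\mu'})\ge A_\theta(H^{k,\mu})$. Set $\mu_k=0$, and let $\omega$ be a best action after signal $k$ of $H^{k,\mu}$. Then
$$A_\theta(H^{k,\mu})\le\theta_\omega+\sum_{b\ne\omega}\theta_bh(\mu_b).$$
Let $\nu$ be $\mu$ with coordinates $a$ and $\omega$ exchanged. Since $\theta_\omega+\theta_ah(\mu_a)\le\theta_a+\theta_\omega h(\mu_a)$, the right side is at most $\theta_a+\sum_{b\ne a}\theta_bh(\nu_b)$. Moving the mass $\nu_a$ to any other state gives the required $\mu'$.

Lemma 2 now gives
$$\Phi^*_\theta-\Phi\ge\min\{w,\theta_a/2\}.\tag{4}$$

In $P$, disobeying signal $k$ gains at most $\theta_a/5$. Disobeying the other signals gains at most $\theta_k/5$ in total. Hence $A_\theta(P)\le1-\frac15(1-\theta\cdot x)+\theta_a/2$. Also $A_\theta(P)\le1\le1-\frac15w+w$. These two bounds imply
$$A_\theta(P)\le1-\tfrac15\min\{1-\theta\cdot x,\ w\}+\min\{w,\theta_a/2\},$$
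and (4) completes the proof. ∎

### A.4 Proof of Theorem 5

Let $x(\rho)$ be the diagonal of $\pi(\rho)$. For each type $\rho=(v,\theta)$, measurably select a maximizer $(k,\sigma,\mu)$ of $\Phi_\theta$. This is possible because $\Phi$ is jointly continuous and the maximization is over a compact set. Offer the mixture of $G^{k,\sigma}$, $H^{k,\mu}$ and $P^{k,\mu,x(\rho)}$ in proportions $4K:2K:1$, at price $t(\rho)/(30K+5)$.

Fix $\rho$ and let $C=v(1-\theta\cdot x(\rho))+t(\rho)$. Multiply all utilities by $6K+1$. By responding optimally to $G$ and $H$ and obeying $P$, the type obtains at least $v(\Phi^*_\theta+1)-C/5$ from its own option.

By Lemma 4, the option of a type $\rho'$ gives it at most
$$v(\Phi^*_\theta+1)-\tfrac15\big(v\min\{1-\theta\cdot x(\rho'),\,w\}+t(\rho')\big).$$
Truthfulness gives $C\le v(1-\theta\cdot x(\rho'))+t(\rho')$. IR gives $C\le vw\le vw+t(\rho')$. So the type's own option is a favorite.

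Finally, $\Phi^*_\theta\ge6K(1-w)$ and $C\le vw$, so the scaled utility is at least $(6K+1)v(1-w)$. This is IR. Since $30K+5=30\lceil\log_2m\rceil+35$, the payments are as stated. ∎

### A.5 Proof of Theorem 6

**Common structure.** Take a set $B$ of states with nested partitions at levels $\ell=1,\dots,L$. Blocks at level $\ell$ have size $s_\ell$, where $s_1=1$ and $s_L=|B|$. There is one type $(\ell,S)$ for each level-$\ell$ block $S$. Its *parent* is the level-$(\ell+1)$ type whose block contains $S$.

Draw the level with $\Pr[\text{level}\le\ell]=2^{\ell-L}$, and then a uniformly random block at that level. If $T_\ell$ is the average payment at level $\ell$ and $T_{L+1}=0$, then
$$\mathbb E\big[2^{-\text{level}}\big]=2^{-L}\,\frac{L+1}2,\qquad\text{revenue}=\sum_{\ell=1}^L2^{\ell-L}(T_\ell-T_{\ell+1}).\tag{5}$$
Unused states have probability zero under every belief.

**Part 1.** Let $L=\lfloor\sqrt{\log_2m}\rfloor$ and $s_{\ell+1}=4^\ell s_\ell$. Add states $a_1,\dots,a_L$ outside $B$. This uses $2^{L(L-1)}+L\le2^{L^2}\le m$ states. Type $(\ell,S)$ puts probability $1-2^{-\ell}$ on $a_\ell$ and spreads $2^{-\ell}$ uniformly over $S$.

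For report $(\ell,S)$, recommend the state if it lies in $S$, and recommend $a_\ell$ otherwise. Charge $2^{-\ell}$. A truthful buyer has accuracy one and utility $1-2^{-\ell}$, so the mechanism is obedient and IR. For a level-$\ell$ buyer, obeying another option at the same level gives accuracy $1-2^{-\ell}$. Obeying an option at another level gives accuracy at most $2^{-\ell}\le1-2^{-\ell}$. The mechanism is therefore truthful, and $\mathrm{SEP}\ge2^{-L}(L+1)/2$.

Now take any IC and IR mechanism. Let $Y_\ell\le1$ be the average over $b\in B$ of $\pi_{b,b}$, where $\pi$ is the experiment of the level-$\ell$ type whose block contains $b$. The average utility at level $\ell$, net of the outside option, is at most $2^{-\ell}Y_\ell-T_\ell$.

For $\ell<L$, type $(\ell,S)$ can report its parent, follow recommendations in $S$, and play $a_\ell$ otherwise. If $\pi$ is the parent's experiment, its gain over the outside option before payment is at least
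$$\sum_{b\in S}\Big(\frac{2^{-\ell}}{s_\ell}\pi_{b,b}-\pi_{a_\ell,b}\Big).$$
The parent has $4^\ell$ children with disjoint blocks, so $\sum_{b\in S}\pi_{a_\ell,b}$ averages at most $4^{-\ell}$ over them. Averaging the IC constraints gives
$$T_\ell-T_{\ell+1}\le2^{-\ell}\big(Y_\ell-Y_{\ell+1}+2^{-\ell}\big).$$
By IR this also holds for $\ell=L$, with $Y_{L+1}=0$. Then (5) gives $\mathrm{OPT}\le2^{-L}(Y_1+1)\le2^{1-L}$. The ratio is at least $(L+1)/4\ge\frac14\sqrt{\log_2m}$.

**Part 2.** Let $L=\lceil\log_2m\rceil$, $s_\ell=2^{\ell-1}$ and $N=s_L\le m-1$. Add a state $0$ outside $B$, and put $c_\ell=2^{-\ell}/s_\ell$. Define type $(\ell,S)$ by
$$v\theta_0=c_\ell N,\qquad v\theta_b=c_\ell\ \text{ for }b\in S,\qquad \theta_b=0\ \text{ otherwise}.$$
Its outside option is $c_\ell N$.

For report $(\ell,S)$, charge $c_\ell s_\ell/2=2^{-\ell-1}$. In a state $b\in S$, recommend $b$. In state 0, recommend each $b\in S$ with probability $1/(2N)$. In all remaining cases, recommend 0. This is obedient.

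A type $(\ell',S')$ that buys and obeys this option has utility, net of the outside option,
$$c_{\ell'}\big(|S\cap S'|-s_\ell/2\big)-c_\ell s_\ell/2.$$
This is zero for the intended type. It is negative if $\ell'<\ell$, since then $|S'|\le s_\ell/2$. It is nonpositive if $\ell'\ge\ell$, since then $c_{\ell'}\le c_\ell$. The mechanism is thus truthful and IR, and $\mathrm{SEP}\ge2^{-L}(L+1)/4$.

For an IC and IR mechanism, define $Y_\ell\le1$ as in Part 1, with $\pi_{b,b}-N\pi_{0,b}$ in place of $\pi_{b,b}$. Since $1-\pi_{0,0}\ge\sum_{b\in S}\pi_{0,b}$, the average net utility at level $\ell$ is at most $2^{-\ell}Y_\ell-T_\ell$.

Reporting the parent, following recommendations in $S$, and playing 0 otherwise gives average net utility exactly $2^{-\ell}Y_{\ell+1}-T_{\ell+1}$. Hence
$$T_\ell-T_{\ell+1}\le2^{-\ell}(Y_\ell-Y_{\ell+1}),$$
where for $\ell=L$ we use IR and $Y_{L+1}=0$. By (5), $\mathrm{OPT}\le2^{-L}$. The ratio is at least $(L+1)/4\ge\frac14\log_2m$. ∎

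### A.6 Proof of Theorem 7

Fix a buyer and a report. Let $t$ be the interim payment. Let $e^\omega$ and $f^\omega$ be the interim probabilities that the buyer and the rival, respectively, receive the wrong recommendation in state $\omega$. A type $p\le1/2$ that makes this report and obeys has utility $py-c$ net of the outside option, where
$$y=1+e^0-e^1+\alpha(f^1-f^0)\le2+\alpha,\qquad c=t+e^0-\alpha f^0.\tag{6}$$

**Part 1.** Let $d_i$ be buyer $i$'s default action, and define
$$D=\Pr[d_1\ne d_2],\qquad F_i=\sup_{q\ge0}\,q\Pr\big[\min\{p_i,1-p_i\}\ge q\big].$$

Take a truthful and IR mechanism, and consider the types of buyer $i$ with default 0 and $c>0$. By IR and (6), they have $0<y\le3$. On these types, $(y/3,c/3)$ is a truthful and IR mechanism for selling one item to a buyer with value $p$. No such mechanism earns more than the best posted price (Myerson, 1981; Riley and Zeckhauser, 1983). Hence $\mathbb E[c\,\mathbf 1\{d_i=0\}]\le3F_i$. The same argument applies to default 1, with the states exchanged.

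Let $E_i^\omega$ be the probability that buyer $i$ is advised wrongly in state $\omega$, given both reports. We obtain
$$\mathbb E[t_i]\le6F_i+\mathbb E\big[\alpha E_j^{d_i}-E_i^{d_i}\big].$$
Sum over the two buyers. When $d_1=d_2=d$, the bracketed terms total $(\alpha-1)(E_1^d+E_2^d)\le0$. Otherwise they total at most $2\alpha$. Therefore
$$\mathrm{SEP}\le6(F_1+F_2)+2\alpha D.\tag{7}$$

Posting a separate price for full information to each buyer gives $\mathrm{OPT}\ge F_1+F_2$.

For the other term, choose $k$ with $\Pr[d_1=k]\Pr[d_2\ne k]\ge D/2$. Always recommend the default action to buyer 1, and offer buyer 1 an option at price $\frac\alpha2\Pr[d_2\ne k]$. If it is bought, buyer 2 is recommended their reported default. Otherwise buyer 2 is told the state. Buyer 2 pays nothing.

Buyer 1 chooses optimally and can secure the outside option by declining. Buyer 2 cannot affect buyer 1's action. By reporting truthfully and obeying, buyer 2 is as accurate as they could be even if they observed buyer 1's choice. The mechanism is therefore IC and IR.

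Every type of buyer 1 with default $k$ assigns probability at least $1/2$ to state $k$, and so is willing to buy. Thus $\mathrm{OPT}\ge\alpha D/4$, and (7) gives $\mathrm{SEP}\le14\,\mathrm{OPT}$.

**Part 2.** Let $\varepsilon=4^{-L}$. Each belief takes the values $q_\ell=2^{\ell-1}\varepsilon$ for $\ell=1,\dots,L$, with $\Pr[p\ge q_\ell]=\varepsilon/q_\ell$. All these beliefs are below $1/2$, and their mean is $\bar p=\varepsilon(L+1)/2$.

*A truthful and obedient mechanism.* With probability $p_1p_2/\bar p\le1/4$, independently of the state, recommend the wrong action to both buyers. Otherwise recommend the right action to both. Charge buyer $i$ the amount $(\alpha-1)p_i$.

After a report $p'$, each buyer is misled with interim probability $p'$ in each state. Obeying gives utility $(1-\alpha)(1-p')-(\alpha-1)p'=1-\alpha$, whatever the true type and the report. So the mechanism is truthful and IR.

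For a truthful type $p$, recommendation 1 gives both states the weight $p(1-p)$. Recommendation 0 gives state 0 the weight $(1-p)^2$ and state 1 the smaller weight $p^2$. So the mechanism is obedient, and
$$\mathrm{SEP}\ge2(\alpha-1)\bar p=(\alpha-1)(L+1)\varepsilon.\tag{8}$$

*An upper bound on* $\mathrm{OPT}$. Take an IC and IR mechanism and fix a buyer. Index the quantities in (6) by the report $q_\ell$. Truthfulness gives $c_\ell-c_{\ell-1}\le q_\ell(y_\ell-y_{\ell-1})$ for $\ell\ge2$. Multiplying by $\Pr[p\ge q_\ell]$ and summing gives $\mathbb E[c]-c_1\le\varepsilon(y_L-y_1)$. Let $u=\varepsilon y_1-c_1\ge0$ be the net utility of the lowest type. Then
$$\mathbb E[c]+u\le\varepsilon y_L\le(2+\alpha)\varepsilon.$$

The lowest type can also report $q_\ell$ and always play 0. Ruling out this double deviation requires
$$u\ge\alpha\big((1-\varepsilon)f^0_\ell+\varepsilon f^1_\ell\big)-t_\ell\ge e^0_\ell-c_\ell-\alpha\varepsilon.$$
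Averaging over $\ell$ gives $\mathbb E[e^0]\le(2+2\alpha)\varepsilon$.

One buyer's $\mathbb E[f^0]$ equals the other buyer's $\mathbb E[e^0]$. By (6), total revenue is therefore the sum over both buyers of $\mathbb E[c]+(\alpha-1)\mathbb E[e^0]$. Hence
$$\mathrm{OPT}\le2\varepsilon\big(2+\alpha+(\alpha-1)(2+2\alpha)\big)=2\varepsilon(\alpha+2\alpha^2)\le6\alpha^2\varepsilon.$$
Dividing (8) by this bound proves the theorem. ∎
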